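# Estimating the mean squared error of empirical best predictors for binary data with arbitrary area sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Lahiri (2001) estimated the mean squared error (MSE) of the empirical best predictor in a mixed logistic model with bias $o(m^{-1})$, assuming that the $m$ areas have bounded sample sizes. We remove the bound on the sizes and make the bias exponentially small. For the random effect and for the area proportion, we construct a strictly positive MSE estimator whose *relative* bias is at most $Ce^{-cm}$, with constants that do not depend on the area sizes. The bound holds unconditionally and also given each possible outcome in the area. It applies to arbitrary sizes when the model is fitted by pairwise likelihood, and under stated conditions to maximum likelihood and the method of moments. For the random effect, no bounded estimator has worst-case bias below $e^{-Cm}$, whatever the sizes. We also obtain the exact order of the MSE and a second-order approximation to it, uniformly in the sizes.

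*Key words and phrases:* Bias reduction, conditional MSE, empirical best predictor, mixed logistic model, saddle point, unbalanced design.

## 1. Introduction

The areas covered by a survey often have very different sample sizes. Some contribute one or two responses and others contribute thousands. A model-based predictor is computed for all of them, and each prediction needs a measure of uncertainty that is accurate relative to its own magnitude.

For linear mixed models, Prasad and Rao (1990) gave an estimator of the mean squared error (MSE) with bias $o(m^{-1})$, where $m$ is the number of areas; see also Das *et al.* (2004). Jiang and Lahiri (2001), hereafter JL, obtained the corresponding result for the empirical best predictor (EBP) with binary data. Their Theorems 5.2 and 5.3 approximate and estimate the MSE to order $o(m^{-1})$ when all area sizes are bounded.

Second-order unbiased estimators were later obtained by the jackknife (Jiang *et al.* (2002)), by perturbing the parameter estimate (Lahiri *et al.* (2007)) and by a Monte Carlo correction (Jiang and Torabi (2020)). Booth and Hobert (1998) proposed conditioning the MSE on the responses of the area, and Lohr and Rao (2009) estimated this conditional MSE to second order. The double bootstrap of Hall and Maiti (2006) gives a nonnegative estimator with bias $O(m^{-2})$, and further iteration can gain further powers of $m$ (Hall and Martin (1988)).

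These remainders are polynomial in $m$ and are designed for bounded sizes. The restriction matters. The MSE for a proportion in an area of size $n_i$ is of order $1/n_i$, so when $n_i/m\to\infty$ even the estimator zero has bias $o(m^{-1})$. When all sizes diverge, first-order limit theory is available from Lyu and Welsh (2022) for linear models and from Ning *et al.* (2024) for penalized quasi-likelihood. We know of no higher-order result for binary data that is uniform in the sizes.

We work with the model of JL.

*Model.* The effects $\alpha_1,\dots,\alpha_m$ are independent $N(0,\sigma^2)$. Given these, the binary responses $y_{jl}$, $1\le j\le m$, $1\le l\le n_j$, are independent with
$$P(y_{jl}=1\mid\alpha)=h(x_{jl}^\top\beta+\alpha_j),\qquad h(u)=e^u/(1+e^u),\quad \beta\in\mathbb R^p .$$

Our main result, Theorem 5.2, gives a positive estimator $\hat M$ with
$$\left|\frac{E\hat M}{\mathrm{MSE}}-1\right|\le Ce^{-cm}\qquad\text{for all } n_1,\dots,n_m .$$
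The design need only have bounded, nondegenerate covariates and a positive fraction of areas with at least two responses. Theorem 6.1 shows that the exponential rate is the best possible for bounded estimators.

Section 2 sets out the prediction problem. Section 3 studies the best predictor uniformly in the area size, and Section 4 treats the parameter estimators. The MSE is approximated and estimated in Section 5, and the lower bound is in Section 6. Section 7 discusses the scope of the results. All proofs are in Section 8.

## 2. The predictor and its conditional MSE

Put $\tau=\sigma^{-2}$, $\theta=(\beta,\tau)$ and $d=p+1$. Let $K$ and $K_1$ be compact boxes in $\mathbb R^p\times(0,\infty)$ with nonempty interiors and $K\subset\operatorname{int}K_1$. The true parameter lies in $K$, and its estimator $\hat\theta$ takes values in $K_1$. We write $|\cdot|$ for the maximum norm and the induced matrix norm. We set $K^\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<\rho\}$ and define $K_1^\rho$ likewise.

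We assume throughout that, for fixed $A,\lambda>0$:

**(A1)** $|x_{jl}|\le A$ for all $j,l$.

**(A2)** The smallest eigenvalue of $m^{-1}\sum_j n_j^{-1}\sum_l x_{jl}x_{jl}^\top$ is at least $\lambda$, and at least $\lambda m$ areas have $n_j\ge2$.

The model *has an intercept* if the first coordinate of every $x_{jl}$ is 1. Area $j$ *has constant covariates* if $x_{jl}=x_j$ for all $l$.

Fix an area $i$, with response vector $y_i$, size $n=n_i$ and total $k=\sum_l y_{il}$. The target is $\zeta=g(\beta,\alpha_i)$, of one of the kinds in Examples 6.1–6.3 of JL.

- A *linear target* has $g(\beta,a)=x_0^\top\beta+a$ with $|x_0|\le A$. This includes $\zeta=\alpha_i$.
- A *probability target* has $g$ equal to a convex combination of functions $h(x_0^\top\beta+a)$ with $|x_0|\le A$.
- The *area proportion* is the probability target $h(x_i^\top\beta+\alpha_i)$ of an area with constant covariates.

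Let
$$\psi(\theta)=E_\theta(\zeta\mid y_i),\qquad v(\theta)=\operatorname{var}_\theta(\zeta\mid y_i),$$
and write $\psi_0,v_0$ for these functions when $\zeta=\alpha_i$. The best predictor (BP) is $\psi(\theta)$ and the EBP is $\hat\zeta=\psi(\hat\theta)$.

Let $E^i_\theta$ and $P^i_\theta$ denote expectation and probability given $y_i$. Since the areas are independent, the conditional MSE is
$$M(\theta)=E^i_\theta(\hat\zeta-\zeta)^2=v(\theta)+E^i_\theta\{\psi(\hat\theta)-\psi(\theta)\}^2. \tag{2.1}$$
The quantity studied by JL is $\mathrm{MSE}(\theta)=E_\theta M(\theta)$.

The positive constants $c,C$ may change from line to line. They may depend on $p,A,\lambda,K,K_1$ and on the fixed constants in the hypotheses. They never depend on $m$, $i$, the sizes, the particular covariates, $y_i$ or $\theta$. The symbols $O(\cdot)$ and $\asymp$ are uniform in the same sense. Statements involving $m$ are made for $m\ge m_0$, where $m_0$ is another such constant.

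## 3. Behavior of the BP for arbitrary area sizes

The information that area $i$ carries about its own effect turns out to be of order
$$\nu=\min(k,n-k)+\log(n+1).$$
Put $\ell=1+\log^+(n/\nu)$, and define two scales by the following table.

| Target | $v_*$ | $\omega$ |
|---|---|---|
| linear | $1/\nu$ | $1$ |
| area proportion | $\nu/n^2$ | $\ell/n$ |
| other probability targets | $\nu/n^2$ | $\nu/n$ |

**LEMMA 3.1.** *There is a constant $\rho>0$ such that, for all $n\ge1$ and $0\le k\le n$, the functions $\psi$ and $v$ extend holomorphically to $K_1^\rho$. On that set,*
$$|v|\le Cv_*,\qquad |\nabla\psi|\le C\omega,\qquad \big||\psi_0|-\ell\big|\le C. \tag{3.1}$$
*On $K_1$ we have $v\ge cv_*$. Moreover,*
$$\frac{\partial\psi_0}{\partial\beta_1}=\tau v_0-1\ \text{ if there is an intercept},\qquad \psi=\frac{k-\tau\psi_0}{n}\ \text{ for the area proportion}. \tag{3.2}$$

JL used a Laplace approximation that is valid for large $n$ when the sample proportion stays away from 0 and 1. Lemma 3.1 covers every $n$ and every outcome, including $k=0$ and $k=n$. We move the contour through a complex saddle point. The exponent is then a small *relative* perturbation of its real counterpart along the whole line, so no expansion in $n$ is needed.

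**LEMMA 3.2.** *Uniformly for $\theta$ in any compact subset of $\mathbb R^p\times(0,\infty)$,*
$$E_\theta\nu^{-1}\asymp n^{-1},\qquad E_\theta\nu\asymp n,\qquad E_\theta\ell^{2r}\le C^rr!\quad(r\ge1).$$

## 4. Estimators of the model parameters

For small $\rho$, the integral that defines $P_\theta(y_j)$ extends holomorphically to $z\in K_1^\rho$, and the complex numbers $P_z(y_j)$ still sum to 1. Let $E_z$ denote summation against $\prod_jP_z(y_j)$. Let $E_z^i$ denote summation against $\prod_{j\ne i}P_z(y_j)$ with $y_i$ held fixed.

We call $\hat\theta$ *regular* if it has an estimating function $\Psi(t)=m^{-1}\sum_js_j(y_j,t)$ with the following properties, for fixed $\rho_0>0$ and $C_0\ge1$. Each $s_j(y_j,\cdot):K_1^{\rho_0}\to\mathbb C^d$ is holomorphic and real at real points, and:

**(B1)** If $r\ge1$, $z,t_1,\dots,t_r\in K_1^{\rho_0}$, and $\Pi$ is a product of one coordinate from each of $s_j(y_j,t_1),\dots,s_j(y_j,t_r)$, then $|E_z\Pi|\le C_0^rr!$.

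**(B2)** $H:=1+\sup_t|s_i(y_i,t)|\le C_0\sqrt m$ for every $y_i$.

**(B3)** For $\theta\in K$, $E_\theta\Psi(\theta)=0$, and $J_\theta=-E_\theta\nabla\Psi(\theta)$ satisfies $|J_\theta^{-1}|\le C_0$.

**(B4)** For every $\epsilon>0$, uniformly in $\theta\in K$ and $y_i$,
$$P^i_\theta\{|\hat\theta-\theta|\le\epsilon,\ \Psi(\hat\theta)=0\}\ge1-C_\epsilon e^{-c_\epsilon m}.$$

We verify these conditions for three estimators. The *pairwise likelihood estimator*, a composite likelihood estimator in the sense of Lindsay (1988), maximizes $L(t)=m^{-1}\sum_jL_j(t)$ over $K_1$. Here $L_j(t)$ is the average of $\log P_t(y_{jl},y_{jl'})$ over pairs $l\ne l'$, or $\log P_t(y_{j1})$ if $n_j=1$. The *maximum likelihood estimator* uses $L_j(t)=\log P_t(y_j)$ instead. The *moment estimator* of Jiang (1998) and JL, restricted to $K_1$, minimizes a norm of
$$\Psi(t)=\Big(\frac1N\sum_{j,l}x_{jl}(y_{jl}-E_ty_{jl}),\ \ \frac m{N^2}\sum_j\sum_{l\ne l'}(y_{jl}y_{jl'}-E_ty_{jl}y_{jl'})\Big),\qquad N=\sum_jn_j .$$

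**LEMMA 4.1.** *Let $N_0$ be fixed.*

(i) *The pairwise likelihood estimator is regular, with no condition on the sizes.*

(ii) *Suppose that each area has either $n_j\le N_0$ or constant covariates. The maximum likelihood estimator that omits area $i$ is regular. The one that uses all areas is regular if $\log n_i\le m^{1/4}$.*

(iii) *The moment estimator is regular if $\max_jn_j\le N_0N/m$ and $|E_\theta\Psi(t)|\ge\lambda|t-\theta|$ for $\theta\in K$, $t\in K_1$.*

*In all cases $E_\theta H^2\le C$. In* (i) *and* (iii), *$H\le C$.*

Part (iii) contains the setting of JL, except that the estimator is confined to a fixed box and not to a slowly growing one. With bounded sizes, their Jacobian condition (5.25) forces $\sigma>0$ and (A2), and it gives the inequality in (iii) on small boxes about the true parameter. Some balance is needed for this estimator, since it is inconsistent when one area holds nearly the whole sample.

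The next lemma says that expectations of analytic functions of $\hat\theta$ are, up to an exponentially small error, analytic on a neighborhood that does not shrink. Put
$$\Sigma_\theta=J_\theta^{-1}\operatorname{var}_\theta\{\Psi(\theta)\}J_\theta^{-\top}.$$

**LEMMA 4.2.** *Let $\hat\theta$ be regular, and fix $\rho>0$ and $y_i$. Let $\Phi(t,z)$ be holomorphic on $K_1^\rho\times K_1^\rho$ and real at real points, with $|\Phi|\le1$ and $\Phi(z,z)=0$. There are a constant $\rho_1>0$ and a holomorphic function $f$ on $K^{\rho_1}$, real on $K$, such that*
$$\sup_{\theta\in K}|E^i_\theta\Phi(\hat\theta,\theta)-f(\theta)|\le Ce^{-cm},\qquad \sup_{K^{\rho_1}}|f|\le CH/m .$$
*If $\Phi(z+u,z)=u^\top\Xi_zu+O(|u|^3)$ for all $z$, then also*
$$\sup_{K^{\rho_1}}|f|\le C/m,\qquad f(\theta)=\operatorname{tr}(\Xi_\theta\Sigma_\theta)+O(H^2/m^2)\quad(\theta\in K).$$
*The constants do not depend on $\Phi$.*

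In particular,
$$|E^i_\theta(\hat\theta-\theta)|\le CH/m,\qquad E^i_\theta|\hat\theta-\theta|^2\le C/m. \tag{4.1}$$

## 5. Approximation and estimation of the MSE

In this section $\hat\theta$ is regular. Unless stated otherwise, the bounds hold for all $\theta\in K$ and all $y_i$. The scale of the conditional MSE is
$$\Lambda=v_*+\omega^2/m .$$
We obtain relative error bounds in each of three cases:

(a) $\zeta=\alpha_i$ and the model has an intercept;

(b) $\zeta$ is the area proportion;

(c) $\zeta$ is any linear or probability target, and $n_i/m$ is bounded.

Cases (a) and (b) place no restriction on $n_i$.

**THEOREM 5.1.** *For every target, $M(\theta)\le C\Lambda$ and*
$$M(\theta)=v(\theta)+\nabla\psi(\theta)^\top\Sigma_\theta\nabla\psi(\theta)+O(H^2\omega^2/m^2). \tag{5.1}$$
*In cases* (a)–(c), *$M(\theta)\asymp\Lambda$. Consequently $\mathrm{MSE}\asymp n_i^{-1}+m^{-1}$ in case* (a), *and $\mathrm{MSE}\asymp n_i^{-1}$ in cases* (b) *and* (c).

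For the estimators of Lemma 4.1, averaging (5.1) over $y_i$ gives the approximation of JL with remainder $O(m^{-2})$ and without bounded sizes. Case (a) also turns the $O_p$ bound of their Theorem 4.1 into a two-sided mean square bound.

*Example 5.1.* Consider the area proportion. Lemmas 3.1 and 3.2 and (4.1) give $E\{\hat\zeta-\psi(\theta)\}^2\le C/(mn^2)$. By (3.2),
$$E\{k/n-\psi(\theta)\}^2=\tau^2E\psi_0^2/n^2\ge c/n^2,$$
because $E\psi_0^2\ge\operatorname{cov}^2(\alpha_i,y_{i1})\ge c$. The ratio of the two expectations is the relative savings loss of Efron and Morris (1973). It is therefore $O(1/m)$ for every area size. JL proved this for bounded sizes.

To estimate the MSE, we need to estimate an analytic function of $\theta$ with almost no bias.

**LEMMA 5.1.** *Fix $\rho,\epsilon>0$. Let $f$ be holomorphic on $K^\rho$ and real on $K$, with $|f|\le1$. There is a statistic $T_f$, not involving $y_i$, such that $|T_f|\le2$ and, for $\theta\in K$,*
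$$|E_\theta T_f-f(\theta)|\le Ce^{-cm},\qquad E_\theta\{T_f-f(\theta)\}^2\le C/m,\qquad P_\theta\{|T_f-f(\theta)|>\epsilon\}\le Ce^{-cm}.$$
*The constants may depend on $\rho$ and $\epsilon$, but not on $f$.*

Expanding about a pilot estimate, and estimating the terms by products over independent blocks or by U-statistics, is an established method; see Zhou *et al.* (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The connection between bias and polynomial approximation is studied by Jiao and Han (2020) and Schäfer (2024). In our problem no unbiased estimator of $\theta$ is available, and the blocks have different nonlinear mean functions. We therefore replace the Taylor series by successive division by those mean functions.

Now consider the quantity that must be added to the plug-in estimator $v(\hat\theta)$ to remove its bias:
$$D(\theta)=M(\theta)-E^i_\theta v(\hat\theta)=E^i_\theta\big[v(\theta)-v(\hat\theta)+\{\psi(\hat\theta)-\psi(\theta)\}^2\big].$$
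Apply Lemma 4.2 to $v(z)-v(t)$ and to $\{\psi(t)-\psi(z)\}^2$, scaled according to (3.1). This gives a known holomorphic function $f$, depending on $y_i$, with
$$\sup_{K^{\rho_1}}|f|\le\Gamma:=C(Hv_*+\omega^2)/m,\qquad \sup_K|D-f|\le C(v_*+\omega^2)e^{-cm}. \tag{5.2}$$
Our estimator is
$$\hat M=v(\hat\theta)+\Gamma\,T_{f/\Gamma}. \tag{5.3}$$
In cases (a)–(c), choose $c_0>0$ with $M\ge2c_0\Lambda$, and replace (5.3) by $c_0\Lambda$ whenever it falls below that value.

**THEOREM 5.2.** *Take $\epsilon$ in Lemma 5.1 to be a sufficiently small constant. For every target, $|\hat M|\le C\Lambda$ and*
$$|E^i_\theta\hat M-M(\theta)|\le C\Lambda e^{-cm},\qquad E^i_\theta\{\hat M-M(\theta)\}^2\le C\Lambda^2/m. \tag{5.4}$$
*In cases* (a)–(c), *$\hat M$ is strictly positive and*
$$\left|\frac{E^i_\theta\hat M}{M(\theta)}-1\right|\le Ce^{-cm},\qquad \left|\frac{E_\theta\hat M}{\mathrm{MSE}(\theta)}-1\right|\le Ce^{-cm},\qquad E^i_\theta\left(\frac{\hat M}{M(\theta)}-1\right)^2\le\frac Cm. \tag{5.5}$$

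The estimator $\hat M$ is area-specific: it is nearly unbiased for both versions of the MSE, but it concentrates around the conditional one. One may prefer an estimator that, like the one in JL, concentrates around the unconditional MSE.

**THEOREM 5.3.** *In cases* (a)–(c), *suppose that area $i$ has $n_i\le N_0$ or constant covariates. There is a strictly positive statistic $\hat M_{\rm u}$ with*
$$\left|\frac{E_\theta\hat M_{\rm u}}{\mathrm{MSE}(\theta)}-1\right|\le Ce^{-cm},\qquad E_\theta\left(\frac{\hat M_{\rm u}}{\mathrm{MSE}(\theta)}-1\right)^2\le\frac Cm .$$

There is also a simple estimator with polynomial bias. Let $\check\theta$ be the projection of $\hat\theta$ on $K$, and put
$$\tilde M=v(\hat\theta)+D(\check\theta).$$
The correction can be evaluated by one parametric bootstrap that holds $y_i$ fixed. This is a conditional version of the correction of Jiang and Torabi (2020).

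**THEOREM 5.4.** *Uniformly for $\theta$ in a compact subset of $\operatorname{int}K$,*
$$|E^i_\theta\tilde M-M(\theta)|\le\frac{CH^2(v_*+\omega^2)}{m^2},\qquad \{E^i_\theta(\hat M-\tilde M)^2\}^{1/2}\le\frac{CH(v_*+\omega^2)}{m^{3/2}} .$$

Thus, for bounded $H$, the bias is reduced from $O(m^{-2})$ to $O(e^{-cm})$ by changing the estimator by only $O(m^{-3/2})$ in root mean square.

## 6. A lower bound for the bias

Since $\Lambda\le C$, the estimator $\hat M$ is bounded by a constant. Within that class its rate cannot be improved, for any choice of area sizes.

**THEOREM 6.1.** *Consider case* (a), *with any estimator $\hat\theta$ taking values in $K_1$. For every $B_0>0$ there is a constant $C$ such that every statistic $T$ with $|T|\le B_0$ satisfies*
$$\sup_{\theta\in K}|E_\theta T-\mathrm{MSE}(\theta)|\ge e^{-Cm}.$$

Combining this with Theorem 5.2, for regular $\hat\theta$ and each sufficiently large fixed $B_0$,
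$$-\log\ \inf_{|T|\le B_0}\ \sup_{\theta\in K}\left|\frac{E_\theta T}{\mathrm{MSE}(\theta)}-1\right|\ \asymp\ m,$$
uniformly in $n_1,\dots,n_m$. The order of the exponent is determined by the number of areas, however large the samples within them.

## 7. Discussion

Bounded area sizes are not needed for higher-order MSE estimation with binary data. With pairwise likelihood, the conditions (5.20), (5.22), (5.25) and (5.26) that JL impose on the moment map are also replaced by (A2), which can be read off the design.

The results have limits. As in JL, the variance $\sigma^2$ stays away from zero. We have not shown that the full maximum likelihood estimator is regular when unbounded areas have unit-level covariates; those designs are covered by parts (i) and (iii) of Lemma 4.1. Outside cases (a)–(c) we obtain (5.4), but not positivity. Theorem 6.1 says nothing about estimators whose range grows with $m$.

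Finally, the constants have not been optimized, and (5.3) is expensive to compute. It establishes what accuracy is attainable. The estimator $\tilde M$ is the more practical one.

## 8. Proofs

**PROOF OF LEMMA 3.1.** For $z=(\beta,\tau)$ put
$$V_z(a)=\sum_{l=1}^n\log(1+e^{x_{il}^\top\beta+a})-ka+\tau a^2/2 .$$
For real $z$, the posterior density of $\alpha_i$ is proportional to $e^{-V_z}$. Fix $\theta_0=(\beta_0,\tau_0)\in K_1$. Let $a_0$ minimize $V_{\theta_0}$, and put $\kappa=V_{\theta_0}''(a_0)$.

*Step 1: the mode.* We show that
$$\kappa\asymp\nu\asymp ne^{-|a_0|},\qquad |a_0|=\ell+O(1),\qquad |a_0|\le C\kappa. \tag{8.1}$$
By the symmetry $(a,\beta,k)\mapsto(-a,-\beta,n-k)$, we may assume $a_0\le0$. Then $p_l=h(x_{il}^\top\beta_0+a_0)$ satisfies $p_l\asymp e^{-|a_0|}$ and $p_l\le1-c$. The equation for the mode is $\sum_lp_l=k+\tau_0|a_0|$. It follows that $\min(k,n-k)\asymp k$ and $ne^{-|a_0|}\asymp k+|a_0|$.

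The last two quantities are at least $c$, as is seen from the first when $|a_0|\le1$ and from the second otherwise. Hence
$$\kappa=\tau_0+\sum_lp_l(1-p_l)\asymp ne^{-|a_0|}\asymp k+|a_0| .$$
Taking logarithms gives $|a_0|=\log n-\log\kappa+O(1)$. Therefore $|a_0|\le C\log(n+1)$ and $\log(n+1)\le C\kappa$, which proves (8.1).

*Step 2: the saddle point.* The function $(\log h')'(u)=-\tanh(u/2)$ has modulus at most 1 for $|\operatorname{Im}u|\le\pi/2$. So $|h'(u+\delta)-h'(u)|\le C|\delta|h'(u)$ for real $u$ and complex $|\delta|\le1$. For small $\rho$, $|z-\theta_0|\le\rho$, $|\delta|\le1/2$ and all real $u$, this gives
$$|V_z''(a_0+\delta+u)-V_{\theta_0}''(a_0+u)|\le C(\rho+|\delta|)V_{\theta_0}''(a_0+u). \tag{8.2}$$
The same inequality and (8.1) give $|V_z'(a_0)|\le\rho|a_0|+C\rho\kappa\le C_1\rho\kappa$. Thus, for small $\rho$, the map $a\mapsto a-V_z'(a)/\kappa$ is a contraction of the disc $|a-a_0|\le2C_1\rho$. Let $a_z$ be its fixed point, so that $V_z'(a_z)=0$.

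For real $u$ define
$$F(u)=V_z(a_z+u)-V_z(a_z),\qquad F_0(u)=V_{\theta_0}(a_0+u)-V_{\theta_0}(a_0).$$
Both functions and their first derivatives vanish at 0. Integrating (8.2) twice gives $|F-F_0|\le C\rho F_0$ on the whole line. For small $\rho$, therefore,
$$|e^{-F}|\le e^{-F_0/2},\qquad |e^{-F}-e^{-F_0}|\le C\rho e^{-F_0/2}.$$

We also have $\max(\tau_0,\kappa e^{-|u|})\le F_0''(u)\le\kappa e^{|u|}$. Hence $F_0(u)\ge c\kappa\min(u^2,|u|)+cu^2$ for all $u$, and $F_0(u)\le C\kappa u^2$ for $|u|\le1$. In particular, $\int e^{-F_0}$ and $\int e^{-F_0/2}$ are both of order $\kappa^{-1/2}$. For a small constant $\rho$ we conclude that
$$\Big|\int e^{-F}du\Big|\ge c\kappa^{-1/2},\qquad \int|u|^qe^{2|u|}|e^{-F}|\,du\le C\kappa^{-(q+1)/2}\quad(q=0,1,2). \tag{8.3}$$

*Step 3: posterior moments.* The integrals $\int g(\beta,a)^qe^{-V_z(a)}da$, $q=0,1,2$, are holomorphic in $z$. Their integrands are holomorphic in a horizontal strip and have Gaussian decay, so the contour may be moved to $a_z+\mathbb R$. By (8.3) the integral with $q=0$ does not vanish. Thus $\psi$ and $v$ are holomorphic.

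Let $w=1$ for a linear target and $w=\nu/n$ for a probability target, so that $v_*=w^2/\nu$. By (8.1),
$$|g(\beta,a_z+u)-g(\beta,a_z)|\le Cw|u|e^{|u|},\qquad |g(\beta,a_z)-g(\beta_0,a_0)|\le Cw .$$
Now (8.3) gives $|v(z)|\le Cw^2/\kappa$ and $|\psi(z)-g(\beta_0,a_0)|\le Cw$. In particular $\psi_0=a_0+O(1)$. After halving $\rho$, Cauchy's estimate gives $|\nabla\psi|\le Cw$.

At $z=\theta_0$, the posterior density is at least $c\kappa^{1/2}$ on $|a-a_0|\le c\kappa^{-1/2}$, and $\partial g/\partial a\ge cw$ there. Hence $v(\theta_0)\ge cw^2/\kappa$.

For the first identity in (3.2), change the variable to $\beta_1+a$ and differentiate its posterior mean. The second identity is $\int V_z'e^{-V_z}da=0$. For the area proportion it gives $|\nabla\psi|\le C\ell/n$, which completes (3.1). □

**PROOF OF LEMMA 3.2.** Given $\alpha_i$, let $p_l$ be the success probabilities. Then
$$E\{(k+1)^{-1}\mid\alpha_i\}=\int_0^1\prod_l(1-p_ls)\,ds\le\Big(\sum_lp_l\Big)^{-1},$$
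and the same argument applies to $n-k$. Since $1/\nu\le C\{(k+1)^{-1}+(n-k+1)^{-1}\}$, for every $\beta$ we have
$$E(n/\nu\mid\alpha_i)\le C\exp\big(\max_l|x_{il}^\top\beta+\alpha_i|\big), \tag{8.4}$$
with an absolute constant. The first two assertions follow from (8.4), $\nu\le2n$ and Jensen's inequality. Lemma 3.1, applied to any box, gives $\ell\le C+|E_\theta(\alpha_i\mid y_i)|$. The third assertion then follows from Jensen's inequality and the normal moments. □

The proofs for Section 4 use four auxiliary lemmas. Put $Y_z(t)=\Psi(t)-E_z\Psi(t)$.

**LEMMA 8.1.** *Assume* (B1) *and* (B2). *Let $1\le r\le m$ and $z,t_1,\dots,t_r\in K_1^{\rho_0}$. Let $\Pi$ be a product of one coordinate from each of $Y_z(t_1),\dots,Y_z(t_r)$. Then*
$$|E_z^i\Pi|\le(Cr/m)^{r/2}. \tag{8.5}$$
*For $r=1$ and $r=3$, the bounds $CH/m$ and $CH/m^2$, respectively, also hold. For $\delta>0$ and $\theta\in K$,*
$$P^i_\theta\Big\{\sup_{K_1^{\rho_0/2}}|Y_\theta|>\delta\Big\}\le C_\delta e^{-c_\delta m}. \tag{8.6}$$

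*Proof.* Write $mY_z=\sum_j(s_j-E_zs_j)$, and expand $\Pi$ by assigning each factor to an area. If $q$ factors go to an area $j\ne i$, their expectation is zero for $q=1$ and has modulus at most $(2C_0)^qq!$ in general. Each factor assigned to area $i$ is bounded by $2C_0H$. With $[x^r]$ denoting the coefficient of $x^r$,
$$m^r|E^i_z\Pi|\le(2C_0)^rr!\,[x^r]\ e^{Hx}\Big(1+\sum_{q\ge2}x^q\Big)^{m-1}.$$
The coefficient is at most $x^{-r}\exp(Hx+2mx^2)$ for $0<x\le1/2$. Taking $x=\frac12\sqrt{r/m}$ and using (B2) proves (8.5). The coefficient equals $H$ for $r=1$. For $r=3$ it equals $H^3/6+(m-1)(H+1)\le CmH$.

Cover $K_1^{\rho_0/2}$ by a bounded number of polydiscs whose closed doubles lie in $K_1^{\rho_0}$. On each polydisc, Cauchy's formula bounds a coordinate of $Y_\theta$ by $2^d$ times its mean modulus on the torus of double radius. Since $\overline{Y_\theta(t)}=Y_\theta(\bar t)$, (8.5) bounds absolute moments of even order. Jensen's inequality now gives $E^i_\theta\sup|Y_\theta|^r\le(Cr/m)^{r/2}$ for even $r\le m$. Markov's inequality, with $r$ a small multiple of $m$ depending on $\delta$, yields (8.6). □

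**LEMMA 8.2.** *Assume* (B1)–(B3). *For each small constant $\rho_1$, and for $z\in K^{\rho_1}$ and $|u|\le\rho_1$,*
$$J_z^{-1}\Psi(z+u)=-u+Q_z(u)+X_z(u),\qquad X_z(u)=J_z^{-1}Y_z(z+u).$$
*Here $J_z^{-1}$ and $Q_z(u)$ are nonrandom, holomorphic and bounded, and $Q_z$ has no constant or linear term in $u$.*

*There are constants $\epsilon_1,\delta_1>0$ with the following property. If $\theta\in K$, $\sup|X_\theta|\le\delta_1$ and $s\in\mathbb C$ has $|s|\le2$, then*
$$u=Q_\theta(u)+sX_\theta(u) \tag{8.7}$$
*has exactly one solution $u(s)$ in $|u|\le\epsilon_1$. This solution is holomorphic in $s$, and $\theta+u(1)\in K_1$.*

*Proof.* The function $E_z\Psi(t)$ is holomorphic and bounded. It vanishes for $t=z$ by (B3) and the identity theorem. Cauchy's estimates and (B3) give $|J_z^{-1}|\le2C_0$ near $K$. This proves the first assertion.

For small $\epsilon_1$, and then small $\delta_1$, the right side of (8.7) has Lipschitz constant at most $1/2$ on $|u|\le\epsilon_1$ and norm at most $\epsilon_1/2$ at $u=0$. Its iterates from 0 therefore converge uniformly to the unique solution. They are holomorphic in $s$ and real for $s=1$. Finally, take $\epsilon_1$ smaller than the distance from $K$ to the boundary of $K_1$. □

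**LEMMA 8.3.** *Let $\Delta$ denote the difference between values at two points of $K_1$. For any two distinct units $l,l'$ of an area $j$,*
$$|\Delta\tau|\le C\big(|\Delta Ey_{jl}|+|\Delta Ey_{jl'}|+|\Delta Ey_{jl}y_{jl'}|\big).$$
*For any unit of any area, $|x_{jl}^\top\Delta\beta|\le C(|\Delta Ey_{jl}|+|\Delta\tau|)$.*

*Proof.* Let $\xi\sim N(0,1)$, $h_q=h(\eta_q+\sigma\xi)$, $\pi_q=Eh_q$ for $q=1,2$, and $\pi_{12}=Eh_1h_2$. The map $(\eta_q,\sigma)\mapsto(\pi_q,\sigma)$ is a diffeomorphism onto $(0,1)\times(0,\infty)$. Its inverse is Lipschitz on compact boxes, which gives the second inequality.

Now vary $\sigma$ with $\pi_1,\pi_2$ fixed. Let a dot denote the derivative, and put $h_q'=h'(\eta_q+\sigma\xi)$. Then $E\{(\xi+\dot\eta_q)h_q'\}=0$ and
$$\dot\pi_{12}=E\{(\xi+\dot\eta_1)h_1'h_2\}+E\{(\xi+\dot\eta_2)h_2'h_1\}.$$
In the first term we may subtract from $h_2$ its value at $\xi=-\dot\eta_1$. The integrand is then positive almost surely, because $h_2$ increases in $\xi$. The second term is positive for the same reason. So on compact boxes in $(\pi_1,\pi_2,\sigma)$ we have $\partial\pi_{12}/\partial\sigma\ge c$, while the other partial derivatives are bounded. The first inequality follows. □

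**LEMMA 8.4.** *There are a fixed real parameter $\theta^\dagger$ and a constant $\rho>0$ such that $|P_z(y_j)|\le CP_{\theta^\dagger}(y_j)$ for $z\in K_1^\rho$, whenever area $j$ has $n_j\le N_0$ or constant covariates.*

*Proof.* For bounded sizes this follows from compactness. For constant covariates,
$$P_z(y_j)=\int P(y_j\mid\eta)\,(\tau/2\pi)^{1/2}e^{-\tau(\eta-x_j^\top\beta)^2/2}\,d\eta,$$
where $\eta$ is the real linear predictor. This holds for real $z$, and hence for complex $z$ by the identity theorem. Take $\theta^\dagger=(0,\tau^\dagger)$ with $\tau^\dagger=\frac12\inf\operatorname{Re}\tau$. The modulus of the normal factor is at most $Ce^{-\tau^\dagger\eta^2/2}$, and $P(y_j\mid\eta)\ge0$ does not involve $z$. □

**PROOF OF LEMMA 4.1.** For the likelihood estimators take $s_j=\nabla L_j$, with $s_i=0$ if area $i$ is omitted. Omitting one area changes only the constant in (A2).

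*Conditions* (B1) *and* (B2). In (i) and (iii), $s_j$ is a linear combination, with bounded total weight, of functions of at most two responses. By compactness these functions are holomorphic and uniformly bounded on some $K_1^{\rho_0}$. Hence $H\le C$.

A product of $r$ such functions involves at most $2r$ responses. Summing $P_z$ over the other responses removes their factors from the integral. What remains has total variation at most $C2^{2r}$, since $|h|\le1$ and $|1-h|\le1$ on $|\operatorname{Im}u|\le\pi/2$. This proves (B1).

In (ii), the score of an area of bounded size is holomorphic and bounded. An area with constant covariates has score
$$s_j=\big(\tau x_j\psi_0,\ (\tau^{-1}-v_0-\psi_0^2)/2\big),$$
where $\psi_0,v_0$ refer to area $j$. By Lemma 3.1 this is holomorphic and bounded by $C\ell_j^2$, where $\ell_j$ is the value of $\ell$ for that area. Lemmas 8.4 and 3.2 give (B1). Also $H\le C\ell^2\le C(1+\log n_i)^2$, and $H=1$ if area $i$ is omitted. This gives (B2) and $E_\theta H^2\le C$.

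*Conditions* (B3) *and* (B4). In (i) and (ii), $E_\theta\{L(\theta)-L(t)\}$ is an average of Kullback–Leibler divergences. By Pinsker's inequality it is at least $cm^{-1}\sum_jn_j^{-1}\sum_l(\Delta Ey_{jl})^2$. By Pinsker's inequality, the first part of Lemma 8.3 and (A2), it is also at least $c(\Delta\tau)^2$. The second part of Lemma 8.3 and (A2) then give
$$E_\theta\{L(\theta)-L(t)\}\ge c|t-\theta|^2\qquad(t\in K_1).$$
Differentiating at $t=\theta$ gives (B3). Since $L(\hat\theta)\ge L(\theta)$, we also get $|\hat\theta-\theta|\le C\sup_{K_1}|Y_\theta|$. When this is small, $\hat\theta$ is interior and $\Psi(\hat\theta)=0$. So (8.6) gives (B4).

In (iii), (B3) follows directly from the assumed inequality. By (8.6) and Lemma 8.2, $\Psi$ has a zero in $K_1$ outside an event of exponentially small probability. When it does, $\Psi(\hat\theta)=0$ and $\lambda|\hat\theta-\theta|\le|Y_\theta(\hat\theta)|$. Again (8.6) gives (B4). □

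**PROOF OF LEMMA 4.2.** Use Lemma 8.2 with $4\rho_1<\min(\rho,\rho_0)$. Expand $X_z(u)=\sum_\gamma X_\gamma(u/\rho_1)^\gamma$ over multi-indices $\gamma$. Each $X_\gamma$ is an average of values of $X_z$ on a torus, with weights of modulus 1. The moment bounds of Lemma 8.1 therefore hold for products of coordinates of the $X_\gamma$, with a larger constant.

Since $Q_z$ begins with quadratic terms, the equation $u=Q_z(u)+sX_z(u)$ has a unique formal solution $u(s)=\sum_{r\ge1}u_rs^r$, with $u_1=X_z(0)$. Write
$$\Phi(z+u(s),z)=\sum_{r\ge1}\Phi_rs^r .$$
Each $\Phi_r$ is a homogeneous polynomial of degree $r$ in finitely many coordinates of the $X_\gamma$. Its coefficients are holomorphic in $z$.

The moduli of these coefficients sum to at most $C^r$, by the method of majorants. Indeed, the recursion for $\Phi_r$ uses only sums and products. Replace every coordinate of every $X_\gamma$ by 1, and replace the Taylor coefficients of $Q_z$ and $\Phi$ by their Cauchy bounds. With $G(U)=(1-U/\rho_1)^{-d}$, the sum in question is then at most $[s^r]G(U(s))$, where
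$$U=C\{G(U)-1-dU/\rho_1\}+sG(U),\qquad U(0)=0 .$$
By the implicit function theorem, $U$ is holomorphic near 0. The bound $C^r$ follows.

For real $z$ the $X_\gamma$ are real, so (8.5) with $2r$ factors bounds the second moments of monomials of degree $r$. Thus, for some $C_2\ge1$ and all $r\le m/2$,
$$|E^i_z\Phi_r|\le a_r,\qquad (E^i_\theta\Phi_r^2)^{1/2}\le a_r,\qquad a_r=(C_2r/m)^{r/2}. \tag{8.8}$$
Let $R=\lfloor m/(4eC_2)\rfloor$. Then $a_{r+1}\le a_r/2$ for $r<R$. Define
$$f(z)=\sum_{r=1}^RE^i_z\Phi_r .$$
This function is holomorphic, and real on $K$. By Lemma 8.1 its first three terms are $O(H/m)$, $O(1/m)$ and $O(H/m^2)$. The remaining terms sum to $O(m^{-2})$. Hence $|f|\le CH/m$.

In the quadratic case $\Phi_1=0$, so $|f|\le C/m$. Moreover $\Phi_2=u_1^\top\Xi_zu_1$, and independence of the areas gives $E^i_\theta u_1u_1^\top=\Sigma_\theta+O(H^2/m^2)$. This proves the stated expansion.

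It remains to compare $f(\theta)$ with $E^i_\theta\Phi(\hat\theta,\theta)$. Let $\mathcal E$ be the event that $\sup|X_\theta|\le\delta_1$, $|\hat\theta-\theta|\le\epsilon_1$ and $\Psi(\hat\theta)=0$. By (8.6) and (B4), $P^i_\theta(\mathcal E^c)\le Ce^{-cm}$.

On $\mathcal E$, Lemma 8.2 gives $\hat\theta=\theta+u(1)$, and Cauchy's estimate on $|s|<2$ gives $|\Phi_r|\le2^{-r}$. The terms with $r>R$ therefore contribute at most $2^{-R}$. On $\mathcal E^c$, the bound $|\Phi|\le1$, the Cauchy–Schwarz inequality and (8.8) give
$$E^i_\theta\Big\{\Big|\Phi(\hat\theta,\theta)-\sum_{r\le R}\Phi_r\Big|\,1_{\mathcal E^c}\Big\}\le\Big(1+\sum_{r\le R}a_r\Big)P^i_\theta(\mathcal E^c)^{1/2}\le Ce^{-cm}.\qquad\square$$

**PROOF OF THEOREM 5.1.** Apply Lemma 4.2 to $\{\psi(t)-\psi(z)\}^2/(C\omega^2)$. With (2.1) and (3.1), this gives (5.1) and $M\le C\Lambda$.

We always have $M\ge v\ge cv_*$. In case (c), $\omega^2\le C\nu v_*\le Cmv_*$, so $M\ge c\Lambda$.

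In cases (a) and (b), we claim that either $\omega^2\le Cv_*$ or
$$|\nabla\psi(\theta)^\top\mathbf e|\ge c\omega, \tag{8.9}$$
where $\mathbf e$ is the coordinate vector of $\beta_1$ in case (a) and of $\tau$ in case (b). In case (a), this follows from (3.2) by considering whether $\tau v_0\ge1/2$. In case (b), (3.1) and (3.2) give $|\partial\psi/\partial\tau|\ge(\ell-C)/n$. So (8.9) holds for large $\ell$, while for bounded $\ell$ we have $\omega^2\le C/n^2\le Cv_*$.

It is thus enough to show that (8.9) implies $M\ge c\omega^2/m$. We use the argument of Chapman and Robbins (1951). Let $\theta'=\theta\pm C_3m^{-1/2}\mathbf e$, with the sign chosen so that $\theta'\in K$. By (4.1), $|E^i_{\theta'}\psi(\hat\theta)-\psi(\theta')|\le C\omega m^{-1/2}$. The second derivatives of $\psi$ are $O(\omega)$ by Cauchy's estimate. For a large constant $C_3$ and large $m$, (8.9) therefore gives
$$|E^i_{\theta'}\{\psi(\hat\theta)-\psi(\theta)\}|\ge\omega m^{-1/2}.$$

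Passing from $\theta$ to $\theta'$ changes only the normal law of the variables $\beta_1+\alpha_j$ in case (a), or $\alpha_j$ in case (b). The law of the responses given these variables is unchanged. Their likelihood ratio over $j\ne i$ has second moment $(1+O(1/m))^{m-1}\le C$. The Cauchy–Schwarz inequality now gives $E^i_\theta\{\psi(\hat\theta)-\psi(\theta)\}^2\ge c\omega^2/m$.

The orders of the unconditional MSE follow from Lemma 3.2. □

**PROOF OF LEMMA 5.1.** *Step 1: groups and a pilot estimate.* By (A1), there is $c_1>0$ such that deleting at most $c_1m$ areas leaves (A2) valid with $\lambda/2$. In any design so reduced, for every Euclidean unit vector $\mathbf e$ some unit has $(\mathbf e^\top x_{jl})^2\ge\lambda/2$.

Delete area $i$. Form a group by choosing $p$ such units in succession, each time taking $\mathbf e$ orthogonal to the covariates already in the group and deleting the area just used. The resulting covariate matrix has determinant at least $(\lambda/2)^{p/2}$ in modulus, and hence a bounded inverse. Complete the group with two units from one more area, which is also deleted. Repeating this gives at least $cm$ groups on disjoint sets of areas, with at most $c_1m$ deletions in all.

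For group $q$, let $S_q$ be the vector of its $p+2$ responses together with the product of the last two. The function $\mu_q(z)=E_zS_q$ is holomorphic and bounded near $K_1$. By Lemma 8.3, $|\mu_q(\theta)-\mu_q(\theta')|\ge c|\theta-\theta'|$ on $K_1$. Its Jacobian at any $t\in K$ therefore has a uniformly bounded left inverse $R_q(t)$.

Let $t$ be the pairwise likelihood estimator from the undeleted areas, projected on $K$. It is independent of the groups. By Lemma 4.1(i),
$$P_\theta(|t-\theta|>\delta)\le C_\delta e^{-c_\delta m}. \tag{8.10}$$
Until the last paragraph of the proof we condition on $t$.

*Step 2: division operators.* Arrange the groups into $B\asymp m$ blocks of $r_0$ groups each, discarding any remainder. The constant $r_0$ is chosen below. Put
$$Z_b=r_0^{-1}\sum_{q\in b}R_q(t)\{S_q-\mu_q(t)\}.$$
These vectors are independent and uniformly bounded, and
$$E_\theta|Z_b|^2\le C(r_0^{-1}+|\theta-t|^2). \tag{8.11}$$

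The function $z\mapsto E_zZ_b$ vanishes at $t$ and has Jacobian $I$ there. Integrating its Jacobian along segments gives $E_zZ_b=A_b(z)(z-t)$. Here $A_b$ is holomorphic and $|A_b-I|\le1/2$ on a polydisc $\mathbb D=\{|z-t|<\rho_2\}$. The constant $\rho_2\le\rho$ does not depend on $r_0$.

Let $\varphi$ be bounded and holomorphic on $\mathbb D$, with supremum norm $\|\varphi\|$. For $1\le a\le d$ set
$$\varphi^{[a]}(z)=\frac{\varphi(z_1,\dots,z_a,t_{a+1},\dots,t_d)-\varphi(z_1,\dots,z_{a-1},t_a,\dots,t_d)}{z_a-t_a}.$$
These functions are holomorphic, and $\|\varphi^{[a]}\|\le2\|\varphi\|/\rho_2$ by the Schwarz lemma. Define a random linear operator by
$$(\mathcal D_b\varphi)(z)=\big(\varphi^{[1]}(z),\dots,\varphi^{[d]}(z)\big)A_b(z)^{-1}Z_b .$$
With $W_b=4d|Z_b|/\rho_2$, and for real $\theta\in\mathbb D$,
$$\|\mathcal D_b\varphi\|\le W_b\|\varphi\|,\qquad E_\theta(\mathcal D_b\varphi)(\theta)=\varphi(\theta)-\varphi(t). \tag{8.12}$$
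The domain does not shrink when $\mathcal D_b$ is applied. This allows a number of steps proportional to $m$.

*Step 3: the estimator.* Let $U_0=f(t)$. For $r\ge1$, let $U_r$ be the average of $(\mathcal D_{b_r}\cdots\mathcal D_{b_1}f)(t)$ over ordered $r$-tuples of distinct blocks. These are real statistics. Put $T^0=\sum_{r<B}U_r$, and let $T_f$ be $T^0$ truncated to $[-2,2]$.

Set $\eta=\min(\epsilon,1)/8$. By (8.11) and Cauchy's estimate, we can choose $r_0$ and $\delta<\rho_2/2$ so that $|t-\theta|\le\delta$ implies
$$E_\theta W_b^2\le\eta^2,\qquad |f(t)-f(\theta)|\le\epsilon/2 .$$
Suppose that $|t-\theta|\le\delta$.

For any ordering of the blocks, write $\varphi_r=\mathcal D_{b_r}\cdots\mathcal D_{b_1}f$. Independence and (8.12) give $E_\theta\varphi_r(t)=E_\theta\varphi_r(\theta)-E_\theta\varphi_{r+1}(\theta)$ and $|E_\theta\varphi_B(\theta)|\le\eta^B$. Summing over $r$ and averaging over orderings,
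$$|E_\theta T^0-f(\theta)|\le\eta^B .$$

Each term in $U_r$ has second moment at most $\eta^{2r}$. Terms with disjoint tuples are independent, and the proportion of intersecting pairs of tuples is at most $r^2/B$. Hence $\operatorname{var}U_r\le r^2\eta^{2r}/B$, and so $\operatorname{var}T^0\le C/m$.

Let $\bar W=B^{-1}\sum_bW_b$. By (8.12) and Maclaurin's inequality for elementary symmetric means, $|U_r|\le\bar W^r$. By Hoeffding's inequality, $P_\theta(\bar W>2\eta)\le e^{-cm}$. When $\bar W\le2\eta$, we have $|T^0-f(t)|\le4\eta$, so $T_f=T^0$ and $|T_f-f(\theta)|\le\epsilon$.

Truncation does not increase the distance to $f(\theta)$. It changes the mean by at most $\{E_\theta(T^0)^2\,P_\theta(\bar W>2\eta)\}^{1/2}\le Ce^{-cm}$. All three assertions thus hold conditionally on $t$ whenever $|t-\theta|\le\delta$. The other values of $t$ contribute $O(e^{-cm})$, by (8.10) and $|T_f|\le2$. □

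**PROOF OF THEOREM 5.2.** Let $\hat M^0$ denote (5.3) before the lower truncation. By (B2), $\Gamma\le C\Lambda$, so $|\hat M^0|\le C\Lambda$. Write
$$\hat M^0-M(\theta)=\{v(\hat\theta)-E^i_\theta v(\hat\theta)\}+\{\Gamma T_{f/\Gamma}-f(\theta)\}+\{f(\theta)-D(\theta)\}. \tag{8.13}$$

The first term has conditional mean zero. Since $|\nabla v|\le Cv_*$ on $K_1$, (4.1) shows that its conditional second moment is at most $Cv_*^2/m$. Its modulus is at most $Cv_*(|\hat\theta-\theta|+m^{-1/2})$.

Given $y_i$, the function $f$ and the number $\Gamma$ are fixed, and the other areas keep their original law. So Lemma 5.1 applies to the second term. The third term is $O(\Lambda e^{-cm})$ by (5.2), after decreasing $c$ to absorb the factor $m$ in $v_*+\omega^2\le m\Lambda$. This proves (5.4) for $\hat M^0$.

In cases (a)–(c), take $\epsilon$ small. Then (8.13), (B4) and the tail bound of Lemma 5.1 give
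$$P^i_\theta\{|\hat M^0-M(\theta)|>c_0\Lambda\}\le Ce^{-cm}.$$
Since $M\ge2c_0\Lambda$, the lower truncation acts only on this event, and there it changes the estimator by at most $C\Lambda$. Hence (5.4) also holds for $\hat M$.

Using $M\asymp\Lambda$ gives the first and third bounds in (5.5). Averaging $|E^i_\theta\hat M-M|\le CMe^{-cm}$ over $y_i$ gives the second. □

**PROOF OF THEOREM 5.3.** Let $\bar\Lambda=n^{-1}+m^{-1}$ in case (a) and $\bar\Lambda=n^{-1}$ otherwise, so that $\mathrm{MSE}\asymp\bar\Lambda$. For each $y_i$, let $f_2$ be the function that Lemma 4.2 associates with $\{\psi(t)-\psi(z)\}^2$, so that $|f_2|\le C\omega^2/m$. Put
$$F(z)=\sum_{y_i}P_z(y_i)\{v(z)+f_2(z)\}.$$
This function is holomorphic on a fixed neighborhood of $K$. There $|F|\le CE_{\theta^\dagger}\Lambda\le C_4\bar\Lambda$, by Lemmas 8.4 and 3.2. By (2.1) and Lemma 4.2, $|F-\mathrm{MSE}|\le C\bar\Lambda e^{-cm}$ on $K$.

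Choose $c_2>0$ with $\mathrm{MSE}\ge2c_2\bar\Lambda$, and let
$$\hat M_{\rm u}=\max\{c_2\bar\Lambda,\ C_4\bar\Lambda\,T_{F/(C_4\bar\Lambda)}\}.$$
For small $\epsilon$, the lower truncation acts with exponentially small probability. Both conclusions follow from Lemma 5.1. □

**PROOF OF THEOREM 5.4.** We have $E^i_\theta\tilde M-M(\theta)=E^i_\theta D(\check\theta)-D(\theta)$. By (5.2), $D$ may be replaced by $f$, whose first two derivatives are $O(\Gamma)$ on $K$. By (B4), $\check\theta=\hat\theta$ outside an event of exponentially small probability, so (4.1) holds for $\check\theta$. Taylor's formula bounds the bias by $C\Gamma H/m$, which gives the first assertion.

Both $D(\check\theta)$ and $\Gamma T_{f/\Gamma}$ are within $C\Gamma m^{-1/2}$ of $f(\theta)$ in conditional root mean square. The lower truncation of $\hat M$ contributes $O(\Lambda e^{-cm})$. This gives the second assertion. □

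**PROOF OF THEOREM 6.1.** Fix $\theta_*\in K$, and hold the slopes $\beta_2,\dots,\beta_p$ at their values in $\theta_*$. Write $\mu=\beta_1$ and $\xi_j=\mu+\alpha_j$. The law of the data given $\xi=(\xi_1,\dots,\xi_m)$ does not involve $(\mu,\tau)$. With $\hat\alpha_i=\psi_0(\hat\theta)$, the bias of $T$ is
$$b(\mu,\tau)=\int E\{T-(\hat\alpha_i-\xi_i+\mu)^2\mid\xi\}\prod_{j=1}^m(\tau/2\pi)^{1/2}e^{-\tau(\xi_j-\mu)^2/2}\,d\xi .$$
By Lemma 3.1, $\hat\alpha_i^2\le C\ell^2\le Cn/\nu$. So (8.4) gives $E(\hat\alpha_i^2\mid\xi)\le Ce^{|\xi_i|}$. It follows that $b$ is holomorphic for $\mu\in\mathbb C$ and $\operatorname{Re}\tau>0$. On each fixed compact subset of this domain, $|b|\le e^{Cm}$, uniformly in the sizes.

We next find a point where $|b|\ge1$. The statistic $a_*=\psi_0(\theta_*)$ depends only on $y_i$, and $|\hat\alpha_i-a_*|\le C_5$ by (3.1). Consider the two points $(\mu,\tau)=(\pm S,S^{-2})$. The minimum of the two densities of $\xi_i$ has integral $2P\{N(0,1)>1\}>0.3$, and
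$$(a_*-\xi_i+S)^2+(a_*-\xi_i-S)^2\ge2S^2 .$$
At one of the two points, therefore, $E(a_*-\alpha_i)^2\ge0.3S^2$, and hence $\mathrm{MSE}\ge0.15S^2-C_5^2$. Fix $S$ so that this exceeds $B_0+1$. Then $|b|\ge1$ at that point.

We use the two-constants theorem in the following form (Ransford (1995), §4.3). Let $\varphi$ be holomorphic with $|\varphi|\le1$ on an open disc, and suppose $|\varphi|\le\delta\le1$ on a nondegenerate compact segment in the disc. Then $|\varphi(z)|\le\delta^\gamma$, where $\gamma>0$ depends only on the disc, the segment and $z$.

Let $I_1$ and $I_2$ be the ranges of $\mu$ and $\tau$ in $K$. Choose a disc containing $I_1$ and $\pm S$. Choose a second disc, with closure in the right half-plane, containing $I_2$ and $S^{-2}$. On their product, $|b|\le e^{C_6m}$. Apply the two-constants theorem to $e^{-C_6m}b$, first in $\mu$ for each $\tau\in I_2$, and then in $\tau$. This gives
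$$e^{-C_6m}\le\Big(e^{-C_6m}\sup_{I_1\times I_2}|b|\Big)^{\gamma}$$
for a constant $\gamma>0$. Hence $\sup_{I_1\times I_2}|b|\ge e^{-C_6m/\gamma}$. □

## References

Booth, J. G. and Hobert, J. P. (1998). Standard errors of prediction in generalized linear mixed models, *J. Amer. Statist. Assoc.*, **93**, 262–272.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions, *Ann. Math. Statist.*, **22**, 581–586.

Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor, *Ann. Statist.*, **32**, 818–840.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors—an empirical Bayes approach, *J. Amer. Statist. Assoc.*, **68**, 117–130.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction, *J. Roy. Statist. Soc. Ser. B*, **68**, 221–238.

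Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration, *Biometrika*, **75**, 661–671.

Jiang, J. (1998). Consistent estimators in generalized linear mixed models, *J. Amer. Statist. Assoc.*, **93**, 720–729.

Jiang, J. and Lahiri, P. (2001). Empirical best prediction for small area inference with binary data, *Ann. Inst. Statist. Math.*, **53**, 217–243.

Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation, *Ann. Statist.*, **30**, 1782–1810.

Jiang, J. and Torabi, M. (2020). Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation, *J. Roy. Statist. Soc. Ser. B*, **82**, 467–485.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series, *IEEE Trans. Inform. Theory*, **66**, 4392–4418.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models, arXiv:2310.16129.

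Lahiri, S. N., Maiti, T., Katzoff, M. and Parsons, V. (2007). Resampling-based empirical prediction: an application to small area estimation, *Biometrika*, **94**, 469–485.

Lindsay, B. G. (1988). Composite likelihood methods, *Contemp. Math.*, **80**, 221–239.

Lohr, S. L. and Rao, J. N. K. (2009). Jackknife estimation of mean squared error of small area predictors in nonlinear mixed models, *Biometrika*, **96**, 457–468.

Lyu, Z. and Welsh, A. H. (2022). Small area estimation using EBLUPs under the nested error regression model, arXiv:2210.09502.

Ning, X., Hui, F. and Welsh, A. (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models, arXiv:2405.01026.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.*, **85**, 163–171.

Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

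Schäfer, F. (2024). Möbius inversion and the iterated bootstrap, arXiv:2408.05826.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems, arXiv:2112.15591.
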